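# Correlation by forgetful players: Recent play as an approximate correlation device

Claude

*Autonomous unpublished manuscript*

**Abstract**

A correlated equilibrium is a lottery over strategy profiles that every player is willing to follow when she is told only her own component. We show that the recent history of play can do the work of the mediator who draws this lottery. New players arrive every period. They send no messages, and they observe only how often each opponent recently used each strategy, or a sample of those choices.

If frequencies are observed exactly, every correlated equilibrium of every finite game is approximated by a cycle in which players have correct beliefs and almost optimize on average. If two players each have at least three strategies, one of which the equilibrium does not use, then finite samples suffice and the approximation is reached from every initial history. In two person games with exact frequencies, every strict correlated equilibrium is approximated by a steady state in which all players choose exact best replies. The length of the memory and the rules depend on the equilibrium and on the accuracy.

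## 1 Introduction

A distribution over strategy profiles is a correlated equilibrium if no player gains by deviating after learning her own component of a profile drawn from it (Aumann (1974)). The concept describes the behaviour of Bayesian players with a common prior (Aumann (1987)). It does not say where their signals come from. These signals must tell each player what to do while concealing what the others will do.

Several sources have been proposed. Four or more players can replace the mediator by private communication (Forges (1990), Bárány (1992)). Long-lived players can exploit the monitoring structure of a repeated game (Lehrer (1991)). Agents with bounded recall can produce play that looks correlated to an observer (Peretz (2013), Bavly and Neyman (2014)). Phelan and Skrzypacz (2006) observe that a stationary equilibrium under private monitoring itself defines a correlation device.

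Hurkens (1994, Section 5.3) points to a much more modest source. In his model new players are drawn every period, and each hears a few undated precedents about each of her opponents. All precedents come from the same recent history, so he asks whether the players really decide independently. He then allows arbitrary dependent beliefs and shows that play settles in a primitive formation instead of a minimal curb set. Those beliefs need not be correct. It therefore remains to be determined which correlations the history can actually produce, and which of them survive when players understand the process.

We keep Hurkens' information structure and give the players correct beliefs. Long-run play must then be a correlated equilibrium. We prove three converses.

1. Suppose the recent frequencies are observed exactly. In every finite game, the correlated equilibria are precisely the limits of cycles of play in which the average loss from not best responding tends to zero (Theorem 1).
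2. Suppose two players each have at least three strategies, one of which the equilibrium does not use. Then the same approximation is obtained with finite samples, by a process with a unique ergodic set (Theorem 2). The correlation arises from any initial history.
3. In two person games with exact frequencies, every strict correlated equilibrium is approximated by steady states in which every player always chooses her unique best reply (Theorem 3 and Corollary 3). These steady states are mixtures of cycles.

The closest earlier result is due to Foster and Vohra (1997). They show that calibrated learning approaches the set of correlated equilibria and that, in almost every game, it can approach any given one. (Hart and Mas-Colell (2000) give another procedure that approaches the set.) In the converse of Foster and Vohra, the players follow an agreed sequence of profiles indexed by the date. A forecast is correct conditional on its own value, but not conditional on the date from which it was computed. Our rules do not use the date, and beliefs are correct conditional on everything a player observes. In Theorem 2 it eventually does not help a player to be told both the date and the initial history.

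Bayesian steady states with sampling are familiar from Banerjee and Fudenberg (2004), and short-lived players who see only counts of recent actions appear in Pei (2022). Our proofs use two standard tools: additive secret sharing, and the comparison of paths by their numbers of rare events, as in Young (1993).

Section 2 fixes notation and Section 3 describes the process. Section 4 constructs the cycles. Section 5 treats finite samples and convergence, and Section 6 treats exact best replies. Section 7 discusses the limits of the results.

## 2 Preliminaries

Let $G=(S_1,\dots,S_n,u_1,\dots,u_n)$ be a finite game with $n\ge2$ and $|S_i|\ge2$ for all $i$. Write $S=\prod_iS_i$, and let $U$ bound all payoff differences. For probability distributions, $\|\cdot\|$ denotes total variation distance.

**Definition 1.** *A distribution $\mu\in\Delta(S)$ is an $\varepsilon$-correlated equilibrium if*
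$$E_\mu\big[u_i(d(a_i),a_{-i})-u_i(a)\big]\le\varepsilon$$
*for all $i$ and all $d:S_i\to S_i$. For $\varepsilon=0$ it is a correlated equilibrium. It is strict if every $a_i$ of positive probability is the unique best reply against $\mu(\cdot\,|a_i)$.*

**Example A.** The game in Figure 1 adds a safe strategy $*$ to a cyclic game of the kind studied by Shapley (1964) and Moulin and Vial (1978).

| | 0 | 1 | 2 | $*$ |
|---|---|---|---|---|
| **0** | 0,0 | 10,20 | 20,10 | 12,12 |
| **1** | 20,10 | 0,0 | 10,20 | 12,12 |
| **2** | 10,20 | 20,10 | 0,0 | 12,12 |
| $*$ | 12,12 | 12,12 | 12,12 | 14,14 |

Figure 1.

The only Nash equilibrium is $(*,*)$, and it is strict. By Corollary 2 of Hurkens (1994), his players end up there if their memory is long enough. The uniform distribution on the six cells with payoffs 10 and 20 is a strict correlated equilibrium: obeying yields 15, while the deviations yield 5, 10 and 12.

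An ergodic set of a finite Markov chain is a minimal non-empty set of states that the chain cannot leave. A chain with one ergodic set has a unique stationary distribution, and empirical frequencies converge to it almost surely. If that set is aperiodic, the distribution of the state converges as well (Kemeny and Snell (1976)). If a sequence of transition matrices converges, every limit point of their stationary distributions is stationary for the limit.

## 3 The learning process

In each period $n$ new players play $G$ once. The state is the history $h\in S^K$ of the last $K$ profiles.

For each $j\ne i$, player $i$ receives $L$ draws with replacement from the $K$ strategies of player $j$ in $h$. The draws are uniform, independent and undated. We also allow $L=\infty$, which means that she observes the frequencies of each opponent's strategies in $h$. Denote her observation by $z_i$. She sees neither joint frequencies nor past play in her own role.

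A *rule* $\sigma_i$ maps observations to mixed strategies. Players randomize independently. A profile of rules defines a Markov chain on $S^K$.

**Definition 2.** *A steady state consists of $K$, $L$, a profile of rules, and a stationary distribution of the resulting chain. Its outcome is the distribution of the current profile $a$. The belief $p_i(z_i)$ is the conditional distribution of $a_{-i}$ given $z_i$. The steady state is $\varepsilon$-Bayesian if, for all $i$,*
$$E\Big[\max_{s\in S_i}u_i(s,p_i(z_i))-u_i(a)\Big]\le\varepsilon .$$
*For $\varepsilon=0$ it is called Bayesian.*

In Example A, take $K=L=1$ and let each player answer $s\in\{0,1,2\}$ by $s+1$ modulo 3. Play cycles through the six cells of the correlated equilibrium. An observation reveals the player's own strategy and nothing more, so the cycle is a Bayesian steady state. This depends on the symmetry of the example. Our task is to achieve the same concealment for an arbitrary distribution.

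**Definition 3.** *A steady state reproduces $\mu\in\Delta(S)$ up to $\varepsilon$ if, for each $i$, the law of $(z_i,a)$ is within $\varepsilon$ of a law under which $a$ has distribution $\mu$, and $z_i$ and $a_{-i}$ are independent given $a_i$.*

The definition does not involve payoffs. Both the distance bound and the conditional independence are preserved when $z_i$ is replaced by a random function of $z_i$. In particular, we may let the comparison law use impossible observations, since these can be mapped to a possible one.

**Lemma 1.**

*(i) The outcome of an $\varepsilon$-Bayesian steady state is an $\varepsilon$-correlated equilibrium.*

*(ii) A steady state that reproduces a correlated equilibrium $\mu$ up to $\varepsilon$ has an outcome within $\varepsilon$ of $\mu$ and is $2U\varepsilon$-Bayesian.*

*(iii) If in (ii) $\mu$ is strict, then $a_i$ is the unique best reply against $p_i(z_i)$ with probability at least $1-C\varepsilon$, where $C$ depends only on $G$ and $\mu$.*

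**Proof.** Given $z_i$, the choices $a_i$ and $a_{-i}$ are independent. Hence no deviation based on $a_i$ does better than a best reply against $p_i(z_i)$. This gives (i).

Let $P$ be the law of $(z_i,a)$ and $Q$ the comparison law. The gain from a deviation based on $z_i$ lies in $[-U,U]$ and has non-positive expectation under $Q$. This gives (ii).

For (iii), let $P'$ draw $(z_i,a_i)$ from $P$ and then $a_{-i}$ from $\mu(\cdot\,|a_i)$, defined arbitrarily if $\mu$ does not use $a_i$. Then $\|P'-Q\|\le\varepsilon$, so
$$E\|p_i(z_i)-\mu(\cdot\,|a_i)\|=\|P-P'\|\le2\varepsilon .$$
A strategy not used by $\mu$ is played with probability at most $\varepsilon$. Every other $a_i$ is the unique best reply on a neighbourhood of $\mu(\cdot\,|a_i)$. Markov's inequality completes the proof. □

## 4 Cycles

A *cycle* is a steady state with $L=\infty$ and pure rules, whose distribution is uniform on one periodic orbit. Beliefs are then the conditional frequencies along the orbit.

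**Theorem 1.** *For every $\mu\in\Delta(S)$ and every $\varepsilon>0$ there is a cycle that reproduces $\mu$ up to $\varepsilon$.*

Together with Lemma 1 this gives a characterization.

**Corollary 1.** *A distribution is a correlated equilibrium if and only if it is the limit of outcomes of $\varepsilon_k$-Bayesian cycles with $\varepsilon_k\to0$.*

The idea is to store the mediator's list of recommendations in the history. The list consists of long runs of equal profiles. When the profile being forgotten equals the one being played, no frequency changes, and so the run is copied. Short passages between the runs move the frequencies to values that prescribe the next profile. The difficulty is that these passages must be copied too, by players who do not see the order of play. We arrange that they recur after two passes through the memory.

We need some notation. Label $S_j=\{0,1,\dots,d_j\}$. Put $e(0)=0$, and for $s\ne0$ let $e(s)$ be the $s$-th unit vector of $\mathbb Z^{d_j}$. For a profile $a$ put
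$$e(a)=(e(a_1),\dots,e(a_n))\in\mathbb X=\prod_j\mathbb Z^{d_j}.$$
The *count* of a history is the sum of $e(a)$ over its profiles. Given $K$, counts and frequencies carry the same information. The *level* $\bar x_j$ of $x_j\in\mathbb Z^{d_j}$ is the sum of its coordinates. Similarly, $\bar a_j$ is 0 if $a_j=0$ and 1 otherwise.

A *code* is a map $\beta:\mathbb X\to S$ such that $\beta_i(x)$ does not depend on $x_i$. A code and an *origin* $o\in\mathbb X$ define pure rules: play $\beta(x)$ when the count is $o+x$. We call $x$ the *signal*.

Fix a code and a vector $Y\in\mathbb X$. We define a directed graph on $\mathbb X$. An *arc* from the vertex $v$ is a pair of profiles $(a,a')$ with
$$a=\beta(x),\quad a'=\beta(x'),\qquad\text{where } x=v-e(a'),\quad x'=Y-v-e(a). \tag{4.1}$$
It leads to $v+e(a)-e(a')$. We call $x$ and $x'$ its first and second signal. An arc with $a=a'$ is a *loop*. A *tour* is a path from some $v$ to $Y-v$. Paths may repeat vertices and arcs.

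**Lemma 2.** *A tour with $N\ge2$ arcs defines a cycle with $K=N-1$ and some origin $o$. In $2N$ consecutive periods, the signals of the cycle are the $2N$ signals of the arcs. Inserting a loop $(a,a)$ increases $N$ by 1 and $o$ by $e(a)$.*

**Proof.** Let arc $\theta=0,\dots,N-1$ be $(a^\theta,a'^\theta)$, starting from $v^\theta$. Put
$$a(\theta)=a^\theta,\quad a(N+\theta)=a'^\theta,\quad v(\theta)=v^\theta,\quad v(N+\theta)=Y-v^\theta,$$
and extend with period $2N$. Since the tour ends at $Y-v^0$, we have for all $t$
$$v(t+1)=v(t)+e(a(t))-e(a(t-N)),\qquad a(t)=\beta\big(v(t)-e(a(t-N))\big).$$
The sum $\sum_{k=1}^Ne(a(t-k))$ obeys the same recursion as $v(t)$, so it equals $o+v(t)$ for a constant $o$. The count of the last $N-1$ periods is therefore $o+v(t)-e(a(t-N))$, and the rules prescribe $a(t)$.

Adding the sums for $t=0$ and $t=N$ gives $2o+Y=\sum_\theta[e(a^\theta)+e(a'^\theta)]$. This proves the last claim. □

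We call players 1 and 2 the *pilots*. They will respond to each other's parity:
$$\bar\beta_1(x)\equiv\bar x_2+k_1,\qquad\bar\beta_2(x)\equiv\bar x_1+k_2\pmod 2. \tag{4.2}$$
A vertex $v$ is *aligned* if $\bar v_1+\bar v_2\equiv k_1+k_2$.

**Lemma 3.** *Let $\bar Y_1,\bar Y_2$ be even and let $v$ be aligned. Suppose that, on the signals $v-e(s)$ and $Y-v-e(s)$ with $s\in S$, the code depends only on the pilots' levels and satisfies (4.2). Put $\tau\equiv\bar v_2+k_1$. Then there is one arc from $v$ for each of the four values of $(\bar a'_1,\bar a'_2)$.*

- *Two are waiting arcs, with $\bar a'_j=\bar a_j$ for both pilots and $\bar a_1+\bar a_2\equiv\tau$.*
- *Two are moving arcs. They change $(\bar v_1,\bar v_2)$ by $\pm(1,-1)$ if $\tau\equiv0$, and by $\pm(1,1)$ if $\tau\equiv1$.*

**Proof.** By (4.2) and alignment, the conditions that (4.1) imposes on $\bar a_1,\bar a_2,\bar a'_1,\bar a'_2$ reduce to
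$$\bar a_1+\bar a'_2\equiv\bar a_2+\bar a'_1\equiv\tau .$$
A solution determines the pilots' levels in both signals, and hence both profiles. The four solutions are those listed. □

A moving arc preserves alignment and reverses $\tau$. Two successive moving arcs can thus produce any of the changes $(\pm2,0)$ and $(0,\pm2)$. So one pilot's level can travel in unit steps, in either direction, while the other's stays within 1 of its initial value.

**Proof of Theorem 1.** Take $Y=0$, and let $R$ be a large integer. All constants below are independent of $R$.

*Step 1: the code.* Let $\Gamma_i=\mathbb Z_2\times\mathbb Z_{d_i}$. Define $\varphi_i:\Gamma_i\to S_i$ by letting $\varphi_i(0,r)=0$ and letting $\varphi_i(1,r)$ be the representative of $r$ in $\{1,\dots,d_i\}$. List the elements of $\Gamma^j=\prod_{i\ne j}\Gamma_i$ as $\gamma^j_0,\dots,\gamma^j_{M_j-1}$. For an integer $X$ put $\langle X\rangle=\max\{X,-1-X\}$.

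The level of player $j$ gives each other player a share of her recommendation, through a map $g^j:\mathbb Z\to\Gamma^j$.

- If $cR\le\langle X\rangle<(c+1)R$ with $0\le c<M_j$, we say that $X$ lies in *cell* $c$, and $g^j(X)=\gamma^j_c$.
- If $j$ is a pilot, the next $10M_j^2$ values of $\langle X\rangle$ are divided into *stations* of ten consecutive values, one for each pair $(\gamma,\gamma')\in\Gamma^j\times\Gamma^j$. There $g^j(X)=\gamma$ if $X>0$, and $g^j(X)=\gamma'$ if $X<0$.
- Elsewhere $g^j(X)=0$.
- Finally, the $\mathbb Z_2$-component of the share that one pilot gives the other is overwritten everywhere by $X\bmod2$.

Put
$$\beta^\circ_i(x)=\varphi_i\Big(\sum_{j\ne i}g^j_i(\bar x_j)\Big).$$
This code satisfies (4.2), with $k_1,k_2$ determined by the levels of the players $l\ge3$. If $n=2$, then $k_1=k_2=0$.

The code $\beta$ equals $\beta^\circ$, except for the pilots' choices at *gates*. A gate is a signal with $\langle\bar x_l\rangle=cR$ for some $l\ge3$ and $1\le c<M_l$. If there are several such $l$, use the smallest. At a gate player 2 plays 0. Player 1 plays 1 if $\bar x_l>0$ and the cells $c-1$ and $c$ of player $l$ contribute differently to $k_1+k_2$. Otherwise she plays 0.

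*Step 2: a distribution that conceals.* Let $B$ be the set of $x$ such that, for all $j$, $\langle\bar x_j\rangle<M_jR$ and $|x_j(s)|\le R$ for $s\ge2$. Let $Q_0$ be uniform on $B$.

Under $Q_0$ the $x_j$ are independent and $g^j(\bar x_j)$ is uniform on $\Gamma^j$. Hence, given $x_{-i}$, the choices $\beta^\circ_l(x)$ for $l\ne i$ are independent. Each has the distribution $\lambda_l$ that $\varphi_l$ induces from the uniform distribution. Since $\beta_i^\circ(x)$ is a function of $x_{-i}$, the profile $\beta^\circ(x)$ has distribution $\lambda=\prod_l\lambda_l$, which has full support. Define
$$Q(x)=Q_0(x)\,\frac{\mu(\beta^\circ(x))}{\lambda(\beta^\circ(x))}.$$
Under $Q$ the profile $a=\beta^\circ(x)$ has distribution $\mu$. For $a_i=\beta^\circ_i(x)$ we have
$$Q(x_{-i},a_{-i})=Q_0(x_{-i})\,\frac{\mu(a_i,a_{-i})}{\lambda_i(a_i)}.$$
So $x_{-i}$ and $a_{-i}$ are independent given $a_i$. Also $Q/Q_0$ is bounded, and the gates have probability $O(1/R)$. It remains to find a tour whose signals have approximately the distribution $Q$.

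*Step 3: connecting the vertices.* Call $\pm R,\dots,\pm M_jR$ the *borders* of player $j$. A vertex is *safe* if each $\bar v_j$ lies between the outer borders and is farther than $D$ from every border. The constant $D$ is chosen below. We claim that any aligned safe vertex $v$ can reach any other one, $w$.

Both signals of an arc from a vertex $v$ have $\langle\bar x_j\rangle\in\{|\bar v_j|-1,|\bar v_j|\}$. Therefore Lemma 3 applies as long as the levels of the non-pilots stay at least 2 away from their borders. In that case a non-pilot has $a_l=a'_l$, unless a pilot's level is at a border or beyond the outer borders.

Stations allow us to make corrections. Suppose $\bar v_1>0$ is in the middle of a station, and all other levels are at least 2 away from their borders. Let the station's pair $(\gamma,\gamma')$ vanish outside component $i$. Then a waiting arc changes only $v_i$. If $i\ge3$, a suitable station gives any change $e(s)-e(s')$. If $i=2$, the waiting arc with $\bar a_2=1$ gives any such change with $s,s'\ne0$. The stations of player 2 do the same for $v_1$.

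First let $\bar v_l$ and $\bar w_l$ lie between the same consecutive borders for every $l\ge3$. After at most one moving arc, both pilots' levels differ from their targets by even numbers. Move the level of player 1 up past all her stations and back to $\bar w_1$. Then do the same for player 2. Only a bounded number $C_0$ of these arcs have a pilot's level at a border or beyond the outer borders. So the other levels change by at most $C_0$. Take $D=C_0+5$.

This route ends with the right levels for the pilots. We remove the remaining error by inserting waiting arcs at the stations. A pilot's error has level zero, so it is a sum of vectors $e(s)-e(s')$ with $s,s'\ne0$. For a non-pilot we use such vectors together with copies of either $e(1)$ or $-e(1)$. Her level then stays within $C_0$ of the interval between $\bar v_l$ and $\bar w_l$. Her cell never changes, so the original arcs remain valid. The corrected path ends at $w$.

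It remains to carry the level of a non-pilot $l$ across an inner border. By the case just treated, we may start with all non-pilots' levels midway between consecutive borders. Move player 1 to a station where the waiting arcs have $(a_l,a'_l)=(1,0)$ or $(0,1)$, according to the desired direction. Each such arc changes $\bar v_l$ by one and satisfies $\bar x_l+\bar x'_l=-1$. Thus $\langle\bar x_l\rangle=\langle\bar x'_l\rangle$. Both signals have the same $k_1,k_2$, so the calculation in Lemma 3 supplies waiting arcs right up to the gate.

The two signals meet the gate in the same arc, one with a positive and one with a negative level. The gate rule fixes the pilots' choices in that arc. The choices of the other players are as before, because the level of player 1 remains inside the station. The arc leaves $\bar v_2$ unchanged, and it changes $\bar v_1$ by $\pm1$ exactly when $k_1+k_2$ changes. So the new vertex is aligned for the new cell. Continue with waiting arcs until $\bar v_l$ is midway between two borders, and move player 1 back. For large $R$ the resulting vertex is safe. Repeating this proves the claim.

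*Step 4: the tour.* Let $B^\circ$ consist of those $x\in B$ for which $v=x+e(a)$ is safe, where $a=\beta^\circ(x)$. Then $Q(B^\circ)=1-O(1/R)$.

For $x\in B^\circ$, the signal $x'=-x-2e(a)$ has the same cells and parities as $x$, and neither signal is a gate. Hence $\beta(x)=\beta(x')=a$, and $(a,a)$ is a loop at $v$ with signals $x$ and $x'$. By (4.2), $v$ is aligned.

If $v$ is aligned and safe, so is $-v$. Step 3 therefore gives a tour that passes through the vertices of all these loops. Insert $\lfloor TQ(x)\rfloor$ copies of the loop belonging to $x$. As $T\to\infty$, the distribution of first signals tends to $Q(\cdot\,|B^\circ)$.

The map $x\mapsto x'$ is injective and preserves $\beta^\circ$. It takes values in $B$, except on a set of probability $O(1/R)$, and $Q(x')=Q(x)$ whenever $x'\in B$. So the limit distribution of second signals is also within $O(1/R)$ of $Q$. Choose $R$ and then $T$ large, and apply Lemma 2. □

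For large $T$, the cycle has $K\ge2$ and some profile is played twice in a row. We use this in the next section.

## 5 Ergodic sets

The rules of Theorem 1 admit many other cycles, and sampling errors would eventually destroy the one we want. Both problems can be solved if each pilot has a strategy to spare.

**Theorem 2.** *Let $\mu\in\Delta(S)$. Suppose that each of two players has at least three strategies, one of which has probability zero under $\mu$. For every $\varepsilon>0$ there are $K$, a finite $L$, and rules such that*

*(i) the chain has exactly one ergodic set, which is aperiodic;*

*(ii) the resulting steady state reproduces $\mu$ up to $\varepsilon$.*

**Corollary 2.** *Let $\mu$ be a correlated equilibrium satisfying the hypothesis of Theorem 2, and let $\varepsilon>0$. There are $K$, a finite $L$, and rules such that, from every initial history, the empirical distribution of play converges almost surely to a limit within $\varepsilon$ of $\mu$. At every sufficiently late date, no player can gain more than $\varepsilon$ in expectation by changing her rule, even if she knows the date and the initial history. If $\mu$ is strict, she then plays her unique best reply with probability at least $1-\varepsilon$.*

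The corollary follows because the distribution of the history converges to the stationary one, and the proof of Lemma 1 does not use stationarity. It applies to Example A. There players with correct beliefs can earn almost 15 in the long run from any initial history, and they rarely visit the unique minimal curb set.

The idea is to use the spare strategy as an alarm. A rare alarm causes the history to be erased. It is then rewritten, with the number of remaining alarms serving as a clock. We must show that the intended history is by far the most likely result of the rewriting.

Let the two players be the pilots, and denote their spare strategies by $*$. All other strategies are *ordinary*. Apply Theorem 1, with accuracy $\varepsilon/3$, to the ordinary strategies. This gives $K\ge2$, pure rules, and a periodic orbit $O$. Choose successive profiles $w(0),\dots,w(K)$ on the orbit with $w(0)=w(1)$, and put
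$$h^*=(w(1),\dots,w(K)).$$
For a pilot $j$ and $0\le\theta<K$, let $c_j(\theta)$ be the frequency vector of $w_j(1),\dots,w_j(\theta)$ together with $K-\theta$ stars.

We first define rules for $L=\infty$, with parameters $\delta,\eta\in(0,1)$. Let $i$ be a pilot and $j$ the other pilot. The *record* of a player means her last $K$ strategies.

- If the record of $j$ has no star, $i$ plays $*$ with probability $\delta$ and otherwise follows the rule of the cycle.
- If it has frequencies $c_j(\theta)$, $i$ plays $w_i(\theta+1)$ with probability $\eta$ and otherwise plays $*$. An ordinary choice of this kind is called *costly*.
- In all other cases $i$ plays $*$.

A player $l\ge3$ follows the rule of the cycle if there are no stars. Otherwise she looks at the pilot $j$ with more stars, taking $j=1$ in a tie. She plays $w_l(\theta+1)$ if that pilot's frequencies are $c_j(\theta)$, and 0 otherwise.

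Let $F$ be the set of histories without stars. Call a history *blank* if the records of both pilots consist of stars only.

**Lemma 4.** *Consider a path of positive probability that starts at a blank history and ends at its first visit to $F$. It contains at least $2K$ costly choices. If it contains exactly $2K$, it ends at $h^*$.*

**Proof.** Let the path reach $F$ at the beginning of period $T$. Let $A_i$ be the set of dates up to and including $T$ at which the record of pilot $i$ has no star. Let $\ell_i$ be her number of ordinary choices along the path.

A maximal run of $r$ ordinary choices contributes $\max\{r-K+1,0\}$ dates to $A_i$. Her last run has length at least $K$. Hence
$$\ell_i-|A_i|=\sum_{\text{runs}}\min\{r,K-1\}\ge K-1,$$
with equality only if she has a single run. An ordinary choice of $i$ is costly unless it is made at a date in $A_j\setminus\{T\}$. The number of costly choices is therefore at least
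$$\ell_1+\ell_2-(|A_1|-1)-(|A_2|-1)\ge2K .$$

Suppose it equals $2K$. Then each pilot has a single run, ending in period $T-1$. Since $T$ is the first visit to $F$, the run of some pilot $j$ has length exactly $K$.

At date $T-K+\theta$, for $0\le\theta<K$, the record of $j$ has $K-\theta$ stars. The other pilot $i$ makes an ordinary choice at that date, so this record must have frequencies $c_j(\theta)$. It follows that $i$ plays $w_i(1),\dots,w_i(K)$ in the last $K$ periods, and that the run of $j$ begins with $w_j(1),\dots,w_j(K-1)$.

If the run of $i$ also has length $K$, the same argument applies with the pilots interchanged. The non-pilots then follow $w$ as well, and the path ends at $h^*$.

If the run of $i$ is longer, the non-pilots look at $j$ during the last $K$ periods and again follow $w$. Moreover, in period $T-K-1$ the record of $j$ consisted of stars, so every other player chose her component of $w(1)=w(0)$. In period $T-1$, pilot $j$ therefore sees the same frequencies as after the history $(w(0),\dots,w(K-1))$ of the cycle. Her ordinary choice is $w_j(K)$, and the path ends at $h^*$. □

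**Proof of Theorem 2.** We start with $L=\infty$. Constants in this proof may depend on $K$.

*Erasing.* Suppose the history at date $t$ is outside $F$, and no costly choice is made in the next $K+2$ periods. One pilot sees a star and plays $*$ in period $t$. The other then plays $*$ from period $t+1$ on, and the first does so from period $t+2$ on. The history is blank at date $t+K+2$, and $F$ has not been visited. Thus from outside $F$ the chain becomes blank before entering $F$ with probability at least $1-2(K+2)\eta$.

*Rewriting.* An *attempt* starts at a blank history and ends when the history is next blank or in $F$. It ends at $h^*$ after $K$ periods with probability at least $\eta^{2K}$.

By Lemma 4, an attempt that ends elsewhere in $F$ contains at least $r=2K+1$ costly choices. An attempt cannot survive $K+2$ periods without a costly choice, so the first $r$ of them occur within $r(K+2)$ periods. Each decision of a pilot is costly with conditional probability at most $\eta$. The probability of ending elsewhere in $F$ is therefore at most
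$$\binom{2r(K+2)}{r}\eta^{2K+1}.$$

These bounds hold for every blank history and every $\delta$. We draw two conclusions for any history outside $F$. The chain next enters $F$ at $h^*$ with probability at least $1-C\eta$. The expected time until it enters $F$ is at most some $C'(\eta)$. Neither $C$ nor $C'(\eta)$ depends on $\delta$.

*The stationary distribution.* After every observation each pilot plays $*$ with positive probability. If both do so for $2K$ periods, the chain reaches the blank history in which every non-pilot $l$ has played $w_l(1)$ throughout. This history can follow itself. So there is one ergodic set, and it is aperiodic.

Let $\pi$ be the stationary distribution. From every history in $F$, the chain leaves $F$ with probability $\rho=1-(1-\delta)^2$. Exits from $F$, and hence entries, occur at rate $\rho\pi(F)$. From a history in $O$ the chain stays in $O$ with probability $1-\rho$. The two conclusions above give
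$$1-\pi(F)\le\rho\,C'(\eta),\qquad\pi(O)\ge(1-\rho)\pi(O)+(1-C\eta)\rho\,\pi(F).$$
The second inequality says that $\pi(O)\ge(1-C\eta)\pi(F)$.

As $\delta\to0$, every limit point of $\pi$ therefore gives $O$ probability at least $1-C\eta$. It is stationary for the chain with $\delta=0$, in which $O$ is an ergodic set, so it gives equal weight to the histories of $O$. By choosing $\eta$ and then $\delta$ small, we bring $\pi$ as close as we like to the uniform distribution on $O$.

*Finite samples.* Let each player round her sample frequencies to the nearest possible frequencies of a record, and apply the above rule. The argument for (i) is unchanged: a pilot can always play $*$, and a record of stars is always identified correctly.

As $L\to\infty$, the probability of a wrong estimate tends to zero. The transition matrices converge, and hence so do the stationary distributions. We can thus arrange two things. The stationary distribution is within $\varepsilon/3$ of the uniform distribution on $O$. On $O$, all players choose as in the cycle with probability at least $1-\varepsilon/3$.

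A player's sample is a random function of her opponents' frequencies. The remark after Definition 3 and the triangle inequality now give (ii). □

**Remark.** If $|S_1|,|S_2|\ge3$, the conclusion holds for every $\mu$, with error $\varepsilon+1/|S_1|+1/|S_2|$. To see this, replace each pilot's least likely strategy by another one. The resulting $\mu'$ is within $1/|S_1|+1/|S_2|$ of $\mu$, and Theorem 2 applies to it. In the comparison law, replace $\mu'$ by $\mu$ and keep the conditional law of $z_i$ given $a_i$.

## 6 Exact best replies

So far a small fraction of the players, including those who copy the passages between runs, may fail to optimize. One might suspect that they are a mediator in disguise. In two person games they can be dispensed with.

**Theorem 3.** *Let $n=2$, let $\mu\in\Delta(S)$ have full support, and let $\varepsilon>0$. There is a steady state with $L=\infty$ and pure rules such that*

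*(i) it is a mixture of cycles, each with an outcome within $\varepsilon$ of $\mu$;*

*(ii) $\|p_i(z_i)-\mu(\cdot\,|\sigma_i(z_i))\|\le\varepsilon$ for both players and every observation $z_i$ of positive probability.*

**Corollary 3.** *In a two person game, every strict correlated equilibrium is a limit of outcomes of Bayesian steady states with $L=\infty$, in which the players always choose unique best replies. If some strict correlated equilibrium uses every strategy, the closure of the set of Bayesian steady state outcomes is exactly the set of correlated equilibria.*

**Proof.** Let $T_i$ be the set of strategies of player $i$ that the strict equilibrium uses. If one $T_i$ is a singleton, strictness implies that both are, and constant play will do. Otherwise perturb the equilibrium to have full support on $T_1\times T_2$. It remains strict. Apply Theorem 3 to $T_1\times T_2$ with small $\varepsilon$, and extend the rules arbitrarily to the other observations.

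For the second statement, a proper mixture of any correlated equilibrium with the given strict one is strict. The reverse inclusion is Lemma 1(i). □

The second statement covers, for example, chicken and the battle of the sexes.

To prove Theorem 3 we keep all signals in a finite set, and let each signal in that set occur in long runs. A player who is copying a passage then thinks it far more likely that she is in a run. The signals at the edge of the set need special care.

We use the code $\beta_1(x)=f_1(\bar x_2)$, $\beta_2(x)=f_2(\bar x_1)$, with $f_1,f_2$ as follows.

**Lemma 5.** *There are maps $f_i:\mathbb Z\to S_i$ with a common even period $q$, vanishing exactly on the even integers, with the following property. For every even $c$ and all non-zero $s,s',t\in S_i$, there is an odd $X$ such that*
$$f_i(X)=s,\qquad f_i(c-X)=s',\qquad f_i(X+k)=f_i(c-X+k)=t\quad(k=\pm2,\pm4).$$

**Proof.** Choose the values on the odd residues modulo $q$ independently and uniformly from $\{1,\dots,d_i\}$. For given $(c,s,s',t)$, each candidate $X$ involves ten residues. We can choose a number of candidates proportional to $q$ for which all these residues are distinct. They succeed independently, each with probability $d_i^{-10}$. So the probability that all fail is exponentially small in $q$. There are only $O(q)$ cases modulo $q$, and a union bound completes the proof. □

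For this code Lemma 3 applies, with $k_1=k_2=0$, at every aligned vertex, provided $Y$ has even levels. Whether $(a,a')$ is an arc from $v$ depends only on the levels of $v$ and $Y$ modulo $q$.

Call a pair of integers $(X,X')$ *$t$-flat for $f_i$* if $f_i=t$ at all odd integers whose distance from $X$, or from $X'$, is between 1 and 4. Lemma 5 gives the following fact.

**(F)** For every even $c$, every $s\in S_i$ and every $t\ne0$, there is a $t$-flat pair with $X+X'=c$ and $f_i(X)=f_i(X')=s$.

For $s\ne0$, use the lemma with $s'=s$. For $s=0$, use it with all three strategies equal to $t$, and replace $X$ by $X+1$.

Let $Z_j=\{x_j:\|x_j\|_1\le R\}$. Given a constant $C$, call $x_j$ *inner* if $\|x_j\|_1\le R-C$. Let $t(x_j)$ be the index of the first coordinate of largest absolute value.

Call a loop *admissible* if its signals $x,x'$ lie in $Z_1\times Z_2$ and one of the following holds.

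- All of $x_1,x'_1,x_2,x'_2$ are inner.
- Exactly one of them, say $\xi\in\{x_j,x'_j\}$, is not inner, and the other player's pair of levels $(\bar x_i,\bar x'_i)$ is $t(\xi)$-flat for $f_j$.

**Lemma 6.** *The constant $C$ can be chosen so that the following holds for all large $R$. If $Y$ has even levels and $\|Y_j\|_1\le R/2$ for both $j$, then some tour contains every admissible loop and has all its signals in $Z_1\times Z_2$.*

**Proof.** *Connections in the interior.* At a vertex with odd levels, the waiting arc with $(\bar a_1,\bar a_2)=(1,0)$ adds
$$e(f_1(\bar v_2))-e(f_1(\bar Y_2-\bar v_2))$$
to $v_1$ and changes nothing else. By Lemma 5, a suitable $\bar v_2$ makes this any vector $e(s)-e(s')$ with $s,s'\ne0$. The same holds for player 2.

Hence any aligned $v$ can reach any aligned $w$. Take a route of moving arcs that visits levels at which all these waiting arcs are available, and ends at the levels of $w$. Then insert waiting arcs to remove the error. If $\|v-w\|_1$ is bounded, there are finitely many cases modulo $q$. So the length of the path is bounded, uniformly in $v$, $Y$ and $R$.

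Call $v$ *deep* if $\|v_j\|_1$ and $\|Y_j-v_j\|_1$ are at most $R-C_1$ for both $j$. These conditions are convex. Given two aligned deep vertices, approximate the segment between them by aligned vertices at bounded distances, and join these by paths of bounded length. For a large enough constant $C_1$, all signals remain in $Z_1\times Z_2$. Aligned deep vertices exist near $Y/2$, and if $v$ is one, so is $Y-v$.

Put $C=3C_1+20$. A loop whose four components are inner is at an aligned deep vertex. It remains to place each other admissible loop on a path between aligned deep vertices, with signals in $Z_1\times Z_2$.

*Loops at the edge.* The graph is symmetric under $v\mapsto Y-v$, which interchanges the two signals. So, after relabelling the players if necessary, we may assume that the component that is not inner is $x_1=\xi$. Write $t=t(\xi)$, $X=\bar x_2$ and $X'=\bar x'_2$.

We describe a path through the levels of its first signals. Any pair of levels is that of the first signal of some waiting arc. For consecutive arcs $\theta$ and $\theta+1$, (4.1) gives
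$$x_j^{\theta+1}=x_j^\theta+e(a_j^\theta)-e(a_j'^{\theta+1}),\qquad\bar x_2'^{\theta+1}=\bar Y_2-\bar x_2^\theta-\bar a_2^\theta-\bar a_2^{\theta+1}. \tag{6.1}$$
By Lemma 3 we may choose $\bar a_1'^{\theta+1}$ and $\bar a_2'^{\theta+1}$ freely. So at each step each level may be kept or moved by one. It can move up if the other level is odd, and down if the other level is even.

Let $\omega=\pm1$ be the direction in which $\bar x_2$ can move when $\bar x_1=\bar\xi$. Let $\omega'$ be the sign of $\xi(t)$. Starting with a waiting arc, take the following three stages.

1. Keep $\bar x_2=X-\omega r_1$. Move $\bar x_1$ in direction $\omega'$ for $C_1+2$ steps, ending at $\bar\xi$.
2. Keep $\bar x_1=\bar\xi$. Move $\bar x_2$ to $X$, pause for one step, and continue to $X+\omega r_2$.
3. Keep $\bar x_2$ there. Move $\bar x_1$ in direction $-\omega'$ for $C_1+2$ steps.

Here $r_1,r_2\in\{2,3\}$ are chosen to give the parities needed in stages 1 and 3. The pause produces a waiting arc with the same levels as the given loop. Translate the path by a vector with zero levels so that this arc is the loop.

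In stage 2, $\bar a_2$ is constant, and (6.1) gives $\bar x_2'^{\theta+1}-X'=-(\bar x_2^\theta-X)$. Flatness and $f_1(X)=f_1(X')$ then imply $a_1'^{\theta+1}=a_1^\theta$. So $x_1=\xi$ throughout that stage.

In stages 1 and 3, $\bar x_2^\theta$ is at distance 2 or 3 from $X$, and $\bar x_2'^{\theta+1}$ is at distance between 1 and 4 from $X'$. Hence $a_1^\theta$ and $a_1'^{\theta+1}$ lie in $\{0,t\}$, and only coordinate $t$ of $x_1$ changes.

For large $R$ we have $|\xi(t)|>C_1+2$. Thus $x_1$ stays in $Z_1$, and its norm at both ends is at most $R-C_1-2$. Each of the other three components changes by at most 2 per step, and there are at most $C_1+7$ steps on either side of the loop. By the choice of $C$, all signals are in $Z_1\times Z_2$ and both end vertices are deep. □

**Proof of Theorem 3.** Fix a small $\gamma>0$, and let $R$ be large.

*Step 1: a random loop.* Draw $a$, $Y_1$ and $Y_2$ independently. The profile $a$ has distribution $\mu$. The vector $Y_j$ has even level and norm at most $R/2$, with probabilities proportional to $\exp(-\gamma\|Y_j\|_1)$. Put $W_j=Y_j-2e(a_j)$.

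For $\{i,j\}=\{1,2\}$, let $A_j(W_j,a_i)$ be the set of $\xi$ such that

- $\xi$ and $W_j-\xi$ lie in $Z_j$, and at least one of them is inner;
- $f_i(\bar\xi)=f_i(\bar W_j-\bar\xi)=a_i$.

Given $(a,Y)$, we let $x_j$ be uniform on this set and put $x'_j=W_j-x_j$. Then $x$ and $x'$ are the signals of a loop $(a,a)$ in the graph of $Y$.

We couple $x_1$ and $x_2$ so that this loop is admissible. By (F) and periodicity, for each $t$ the set $A_j(W_j,a_i)$ contains at least a constant times $R^{d_j}$ points for which $x_j,x'_j$ are both inner and their levels are $t$-flat for $f_i$. Such points therefore have probability bounded away from zero. The *edge points*, for which $x_j$ or $x_j'$ is not inner, have probability $O(1/R)$. These bounds are uniform in $(a,Y)$.

For large $R$ we can thus match the probability mass on each player's edge points with an equal mass on suitably flat inner points of the other player. The remaining masses are equal and carried by inner pairs. Couple them arbitrarily.

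*Step 2: every signal conceals.* Let $\xi\in Z_1$ and $a_2=f_2(\bar\xi)$. Then
$$\Pr(x_1=\xi\,|\,a)=\sum_{W:\ \xi\in A_1(W,a_2)}\frac{\Pr(Y_1=W+2e(a_1))}{|A_1(W,a_2)|}. \tag{6.2}$$
Changing $a_1$ changes each term with $\|W\|_1\le R/2-2$ by a factor of at most $\exp(4\gamma)$. The sum of the other terms is exponentially small in $R$.

On the other hand, there is an inner point $\xi'$ within a bounded distance of $-\xi$ with $\bar\xi'\equiv\bar\xi\pmod q$. The vector $W=\xi+\xi'$ is bounded, has even level, and satisfies $\xi\in A_1(W,a_2)$. So (6.2) is at least a constant times $R^{-d_1}$, uniformly in $\xi$ and $a_1$.

For large $R$, therefore, (6.2) is positive and varies with $a_1$ by a factor of at most $\exp(5\gamma)$. By Bayes' rule, each probability $\Pr(a_1|x_1=\xi)$ is within that factor of $\mu(a_1|a_2)$. The pair $(x'_1,a)$ has the same law as $(x_1,a)$, since $A_1(W,a_2)$ is invariant under $\xi\mapsto W-\xi$. The same statements hold for player 2's components.

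*Step 3: a common memory and a common origin.* For each of the finitely many values of $Y$, take the tour of Lemma 6. Let $N$ be large, and let $o$ be $N\,E_\mu[e(a)]$, rounded to an integer vector. In the tour for $Y$, insert $\lfloor N\Pr(\ell\,|Y)\rfloor$ copies of each loop $\ell$.

Given $Y$, the profile $a$ has distribution $\mu$. By Lemma 2, the resulting length and origin differ from $N$ and $o$ by amounts that are bounded as $N\to\infty$. Every profile occurs in a loop of positive probability, and the vectors $(1,e(a))$, $a\in S$, generate the group $\mathbb Z\times\mathbb X$. Bounded changes in the numbers of copies therefore make the length exactly $N$ and the origin exactly $o$. For large $N$ these numbers remain non-negative.

All the cycles now have the same $K=N-1$ and the same rules. Mix them with the probabilities of $Y$. This is a steady state, and the outcome of each cycle tends to $\mu$ as $N\to\infty$.

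The law of the signal and the profile tends to the equal mixture of the laws of $(x,a)$ and $(x',a)$. For every $N$ the signals lie in the fixed finite set $Z_1\times Z_2$. By Step 2, each element of $Z_j$ has positive probability in the limit. Hence the beliefs at all observations of positive probability converge to those computed in Step 2. Choose $\gamma$ small, then $R$ large, and then $N$ large. □

## 7 Concluding remarks

What the players do not know is essential. If all of them observed the whole history, their choices would be independent given that history, and every Bayesian steady state would be a mixture of Nash equilibria. The same is true if all of them observed the exact frequencies of every role. In a two person game with a strict correlated equilibrium that uses every strategy, withholding the frequencies of a player's own role enlarges the closure of the set of outcomes to all correlated equilibria.

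The results also show how much the prediction of minimal curb sets owes to the diversity of beliefs that Hurkens assumes. In Example A, the same kind of information leads his players to the unique strict equilibrium. It can lead almost optimizing players with correct beliefs away from that equilibrium, from every initial history.

Our results are existence results. The rules depend on $\mu$, and we do not explain how a population would come to adopt them. The constructions use the sharp cut-off of the memory. The memory, the samples and the waiting times are very large.

Finally, the three theorems have different hypotheses, and we have not combined their conclusions. We do not know whether the spare strategies can be removed from Theorem 2, or whether Theorem 3 extends to more than two players. Nor do we know whether exact best replies, finite samples and a unique ergodic set can in general be obtained together.
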